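# Inference in Regression Discontinuity Designs Without Smoothness Bounds, Using Comonotonicity and Convex Contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sharp regression discontinuity designs with bounded outcomes and at least two covariates, in which the conditional mean potential outcomes are comonotonic and quasi-concave. We construct a confidence band for conditional average treatment effects, on and away from the frontier, that is valid in finite samples. It uses no continuity assumption, smoothness bound or bandwidth. Neither restriction alone permits shrinking intervals.

Under Lipschitz, slope and density conditions, the band shrinks along contours that cross a flat piece of the frontier transversally. With two covariates, binary outcomes, and a straight frontier along which the means increase, its width for the counterfactual mean is within a factor $O(\sqrt{\log n})$ of the best possible at each such distribution.

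For two covariates, a straight frontier and known weights, we also give finite-sample intervals for policy effects and for the average effect at the cutoff. If the means are twice continuously differentiable with positive slope along the frontier direction, and the weights lie on contours that cross the frontier, the lengths are $O_P(n^{-1/3}\log n)$ and $O_P(n^{-7/18}\log n)$. Neither exponent can be improved.

---

A regression discontinuity design (RDD) leaves the researcher with two problems. The first is that effects are identified only on the frontier between the treated and untreated regions. The second is that continuity, which identifies those effects, is too weak for inference. A continuous function can change arbitrarily inside a strip that contains no observations. Uniformly valid intervals therefore usually rest on a numerical bound on a derivative, and the data cannot confirm that this bound is large enough.

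Deaner and Kwon (2025) address the first problem. They assume that the two conditional mean potential outcomes order covariate values in the same way, a condition called comonotonicity. The effect at a frontier point then applies along the whole contour through that point. The argument still relies on continuity at the frontier, so it inherits the second problem. Their distribution theory concerns the function linking the two means, and requires smoothness and bandwidth conditions. They leave inference under minimal conditions open.

We show that comonotonicity also solves the second problem, provided the common contours bound convex sets. This further condition, quasi-concavity, is the familiar property of a diminishing marginal rate of substitution. It holds in the skill formation model with which Deaner and Kwon motivate comonotonicity, and it involves no numerical constant. The two conditions are complementary. Quasi-concavity carries an upper bound on each mean across the frontier, and comonotonicity turns an upper bound on one mean into a lower bound on the other.

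For bounded outcomes this yields an explicit confidence band that is valid for every sample size, covariate distribution and deterministic treatment rule. Regularity conditions are needed only to describe its width. These are Lipschitz means with non-vanishing slopes, a covariate density bounded above and below, and a contour that crosses a flat piece of the frontier transversally. With $k$ covariates, the width is then of order $(\log n/n)^{2/(k+5)}$ for twice continuously differentiable means. If the means depend on a linear index, it is of order $(\log n/n)^{1/3}$ for every $k$. The researcher need not know which case applies.

Averages can be bounded more tightly. Take two covariates, a straight frontier, smooth means that increase in the frontier direction, and known weights supported on contours that cross the frontier. We obtain the following lengths, up to logarithms, and show that none of the exponents can be improved.

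| Parameter | Length |
|---|---|
| Effect at a point, on or away from the frontier | $n^{-2/7}$ |
| Effect of a non-marginal policy change | $n^{-1/3}$ |
| Average effect at the cutoff | $n^{-7/18}$ |

The usual rate for the last parameter, given a bound on second derivatives, is $n^{-2/5}$. Replacing that bound by our two ordinal assumptions thus costs a factor of $n^{1/90}$ and a logarithm.

### Related Literature

The closest work is Deaner and Kwon (2025), to whom the use of comonotonicity and of contour matching is due. Other approaches to extrapolation include Angrist and Rokkanen (2015), Dong and Lewbel (2015), and Hsu, Lee, Shen and Ura (2026).

The need for prior restrictions in nonparametric inference goes back to Low (1997). For RDD see Kamat (2018) and Bertanha and Moreira (2020), whose reasoning our Proposition 1 adapts. Armstrong and Kolesár (2018) and Imbens and Wager (2019) construct intervals from a given smoothness bound. Under monotonicity, Armstrong (2015) and Kwon and Kwon (2020) obtain adaptive one-sided procedures, but the two-sided interval of the latter paper still needs a Lipschitz constant.

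Our band follows the multiscale approach to shape restrictions of Dümbgen (2003) and Datta, Mukherjee and Sen (2024). These papers treat a single monotone or convex function observed throughout its domain. We take from Cai, Low and Xia (2013) the criterion of optimality at each individual function. Bounds derived from convex upper contour sets are classical in revealed preference analysis (Varian, 1982). Chen et al. (2021) impose quasi-convexity on a given band, and Mukherjee et al. (2024) study least squares under that constraint.

Three tools in our proofs are borrowed. They are the comparison of caps with symmetric regions (Bárány and Larman, 1988), confidence sets based on an estimated squared distance (Robins and van der Vaart, 2006), and lower bounds from random signs (Ingster and Suslina, 2003). For the benchmark rate $n^{-2/5}$, see Chen and Gao (2025).

## 1 A Simple Example

Let $X=(R,W)$ consist of two test scores, with treatment assigned when $R\ge0$. Write $g_d(x)=E[Y(d)\mid X=x]$. Suppose that on each side of the frontier the observed mean is a smooth, strictly increasing function of $r+w$. It is natural to join each contour to its straight continuation on the other side.

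No finite sample can justify this from continuity and comonotonicity alone. Every contour might shift vertically inside a very thin strip around $r=0$. That would change which contours are joined, and hence all the treatment effects. However, such a shift bends a contour first one way and then the other, which convexity forbids.

To turn this observation into bounds, take untreated points $p,z$ and a treated point $y$, with $z$ on the segment from $p$ to $y$. Quasi-concavity says that $g_0(z)\ge\min\{g_0(p),g_0(y)\}$. If we observe $g_0(p)>g_0(z)$, it follows that $g_0(y)\le g_0(z)$. For any treated $x$, comonotonicity then gives
$$g_1(x)<g_1(y)\quad\Longrightarrow\quad g_0(x)\le g_0(z).$$

Now reverse the roles. Let $p',z'$ be treated and $y'$ untreated, with $z'$ between $p'$ and $y'$, and suppose $g_1(p')>g_1(z')$. Then $g_1(y')\le g_1(z')$, and so
$$g_1(x)>g_1(z')\quad\Longrightarrow\quad g_0(x)\ge g_0(y').$$

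Both bounds on the counterfactual mean $g_0(x)$ involve only observed means. In the example they collapse to a point as the two segments approach the contour through $x$. None of the six auxiliary points has to be close to the frontier.

## 2 Formal Identification Results

Let $\mathcal X\subset\mathbb R^k$, $k\ge2$, be compact and convex with non-empty interior. It is partitioned into Borel sets $\mathcal X_0$ and $\mathcal X_1$. The functions $g_d:\mathcal X\to[0,1]$ are Borel versions of the conditional mean potential outcomes. We write $g=(g_0,g_1)$ and $\tau=g_1-g_0$.

**Assumption 1** (Sharp Design). The observations $(X_i,D_i,Y_i)$, $i\le n$, are i.i.d., with $X\in\mathcal X$, $D=1\{X\in\mathcal X_1\}$, $Y=Y(D)$ and $Y(0),Y(1)\in[0,1]$.

**Assumption 2** (Comonotonicity). For all $x,x'\in\mathcal X$,
$$\big(g_0(x)-g_0(x')\big)\big(g_1(x)-g_1(x')\big)\ge0.$$

**Assumption 3** (Convex Contours). The set $\{x:g_d(x)>t\}$ is convex for each $d$ and $t$.

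Assumption 2 is slightly weaker than the condition of Deaner and Kwon, because ties need not be shared. Assumptions 2 and 3 hold whenever $g_d=G_d\circ\xi$ for a quasi-concave index $\xi$ and non-decreasing functions $G_d$. Linear, Cobb–Douglas and concave CES indices are examples. In the model of their Appendix B.1 the index is linear.

Let $\mathcal M$ be the set of pairs satisfying Assumptions 2 and 3. Its members may be discontinuous. Fix $\alpha\in(0,1/2)$. We call an interval *honest* if its coverage is at least $1-\alpha$ whenever $g\in\mathcal M$.

Our first result says that continuity across the frontier need not be assumed. It follows from properties of the observed means.

**Theorem 1.** *Let $g\in\mathcal M$. Suppose a hyperplane $\Pi$ through $x^*$ divides an open ball $N\subset\mathcal X$ centred at $x^*$ into open halves $N_0\subset\mathcal X_0$ and $N_1\subset\mathcal X_1$. Suppose each $g_d|_{N_d}$ extends continuously to $N_d\cup(N\cap\Pi)$, with boundary values $m_d$. Finally, suppose that for some $e$ parallel to $\Pi$, both functions $a\mapsto m_d(x^*+ae)$ are strictly increasing near zero.*

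*Then $g_0$ and $g_1$ are continuous at $x^*$. Moreover, if $x\in\mathcal X_d$ and $g_d(x)=m_d(x^*)$, then $\tau(x)=m_1(x^*)-m_0(x^*)$.*

Neither assumption supports inference by itself, even when continuity is added.

**Proposition 1.** *Let outcomes be binary, $\mathcal X_1=\{x\in\mathcal X:x_1\ge0\}$ and $P(X_1=0)=0$. Let the true $g\in\mathcal M$ be continuous with values in $(0,1)^2$.*

*a. Let $x\in\mathcal X_1$. An interval for $\tau(x)$ with coverage $1-\alpha$ over all continuous comonotonic pairs has expected length at least $1-\alpha$ under $g$.*

*b. Let $x_1=0$. An interval for $\tau(x)$ with coverage $1-\alpha$ over all pairs of continuous quasi-concave functions has expected length at least $(1-\alpha)(g_0(x)+g_1(x))$ under $g$.*

## 3 Confidence Bands

### 3.1 Bounds for One Mean

A *block* is a non-empty set $B=\{i:X_i\in E,\ D_i=d\}$, where $E$ is a closed ellipsoid. We call $d$ the arm of the block. We write $B\subset S$ if $X_i\in S$ for all $i\in B$. By Sauer's lemma, the number $M$ of distinct blocks is at most $2(n+1)^{(k+1)(k+2)/2}$. Let $\bar Y_B$ be the mean outcome in $B$, and set
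$$\ell_B=\bar Y_B-\sqrt{\frac{\log(2M/\alpha)}{2|B|}},\qquad u_B=\bar Y_B+\sqrt{\frac{\log(2M/\alpha)}{2|B|}},$$
both truncated to $[0,1]$.

Given any collection of triples $(B,\ell,u)$, define
$$
\begin{aligned}
L(x)&=\inf_H\ \max\{\ell:B\subset H\},\\
U(x)&=\min\big\{u:B\subset\operatorname{conv}\big(\{x\}\cup\{z\in\mathcal X:L(z)>u\}\big)\big\}.
\end{aligned}\tag{3.1}
$$
Here $H$ ranges over open half-spaces with $x$ on their boundary. Empty suprema equal $0$ and empty infima equal $1$. Let $L_d,U_d$ be the result of applying (3.1) to the triples $(B,\ell_B,u_B)$ of arm $d$.

### 3.2 Crossing the Frontier

We next bound the relationship between the two means. Define the non-decreasing functions
$$\underline q_d(t)=\sup\{L_d(z):U_{1-d}(z)<t\},\qquad \overline q_d(t)=\inf\{U_d(z):L_{1-d}(z)>t\},$$
where $z$ ranges over $\mathcal X$.

To bound $g_d$, pool the triples $(B,\ell_B,u_B)$ of arm $d$ with the converted triples $(B,\underline q_d(\ell_B),\overline q_d(u_B))$ of arm $1-d$. Apply (3.1) to the pooled collection, and call the result $\underline g_d,\overline g_d$. The band for the treatment effect is
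$$CI(x)=\big[\underline g_1(x)-\overline g_0(x),\ \overline g_1(x)-\underline g_0(x)\big].$$

**Theorem 2.** *Under Assumptions 1–3, for every $n$, and with probability at least $1-\alpha$ conditional on the covariates,*
$$\underline g_d(x)\le g_d(x)\le\overline g_d(x)\quad\text{and}\quad\tau(x)\in CI(x)\qquad\text{for all }x\in\mathcal X,\ d=0,1.$$

The construction does not use the formula for the treatment rule. It remains valid with discrete scores or a gap in the support around the frontier, although it need not shrink to a point in those cases. Coverage is simultaneous, so the band also bounds $n^{-1}\sum_i(p(X_i)-D_i)\tau(X_i)$ for all counterfactual treatment probabilities $p$, including those chosen after seeing the data.

## 4 Asymptotic Analysis

The conditions in this section concern only the width of the band. The researcher does not need to know the constants $A\ge1$ and $\rho>0$.

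**Assumption 4** (Density and Lipschitz Means). $X$ has a density between $1/A$ and $A$ on $\mathcal X$, and $g_0,g_1$ are $A$-Lipschitz.

Call $y$ *regular* if the closed ball of radius $\rho$ around $y$ lies in $\mathcal X$ and there is a unit vector $e$ such that, within this ball,
$$g_d(z+ae)-g_d(z)\ge a/A\qquad(a\ge0,\ d=0,1).$$
Call $(x,x^*)$ a *matched pair* if the following hold.

- Both points are regular, and $g_1(x)=g_1(x^*)$.
- In the ball around $x^*$, the treated and untreated regions are the two sides of a hyperplane through $x^*$ that is parallel to the vector $e$ for $x^*$.

The second condition says that the contour crosses a flat piece of the frontier transversally. The point $x$ may lie on either side of the frontier, and may equal $x^*$.

One quantity summarizes the local geometry. Let $V_y(\Delta)$ be the largest volume of an ellipsoid in $\mathcal X$, centred at $y$, on which $|g_d-g_d(y)|\le\Delta$ for both $d$. Put
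$$\delta_n(y)=\inf\{\Delta>0:n\Delta^2V_y(\Delta)\ge1\}.$$
At regular points, balls give $V_y(\Delta)\gtrsim\Delta^k$ for small $\Delta$, so $\delta_n(y)\lesssim n^{-1/(k+2)}$. Because $V_y$ is non-decreasing,
$$\delta_{n/\log n}(y)\le\sqrt{\log n}\;\delta_n(y).\tag{4.1}$$

**Theorem 3.** *Under Assumptions 1–4 there are $C$ and $n_0$, depending only on $A,\rho,\mathcal X,\alpha$, such that the following holds for $n\ge n_0$ with probability at least $1-2/n$. For all matched pairs $(x,x^*)$ and both $d$,*
$$\max\big\{\overline g_d(x)-g_d(x),\ g_d(x)-\underline g_d(x)\big\}\le C\max\big\{\delta_{n/\log n}(x),\ \delta_{n/\log n}(x^*)\big\}.$$

The next result shows that both terms are needed. It applies to every honest interval, including one designed with knowledge of the true distribution.

**Theorem 4.** *Suppose Assumptions 1–4 hold and outcomes are binary. There is $c>0$ such that the following hold for all large $n$.*

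*a. If $x$ is regular, every honest interval for $g_d(x)$ has expected length at least $c\,\delta_n(x)$ under $g$. This remains true if treatment is instead randomly assigned.*

*b. Let $k=2$ and $\mathcal X_1=\{x\in\mathcal X:x_1\ge0\}$, and let both $g_d(0,\cdot)$ be non-decreasing. If $(x,x^*)$ is a matched pair with $x\in\mathcal X_1$, every honest interval for $g_0(x)$ has expected length at least $c\max\{\delta_n(x),\delta_n(x^*)\}$ under $g$.*

*Both bounds also hold for $\tau(x)$ if*
$$|\tau(z)-\tau(x)|\ge|g_1(z)-g_1(x)|/A\quad\text{whenever }|g_1(z)-g_1(x)|\le\rho.\tag{4.2}$$

In the setting of part b, (4.1) shows that the band is within a factor $O(\sqrt{\log n})$ of the best honest interval at each distribution. The same is true in any dimension when $\delta_n(x^*)\lesssim\delta_n(x)$. In that case even a randomized experiment could improve on the band by at most this factor.

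**Corollary 1.** *Suppose Assumptions 1–4 hold and $(x,x^*)$ is a matched pair.*

*a. If both means are functions of one linear index, $CI(x)$ has length $O_P((\log n/n)^{1/3})$, and $\delta_n(x)\asymp n^{-1/3}$.*

*b. If both means are $C^2$ near $x$ and $x^*$, $CI(x)$ has length $O_P((\log n/n)^{2/(k+5)})$. If the contour also has non-zero Gaussian curvature at $x$, then $\delta_n(x)\asymp n^{-2/(k+5)}$.*

## 5 Application: Average Effects with Two Covariates

Let $X=(R,W)\in[-1,1]^2$ and $D=1\{R\ge0\}$. Consider
$$\theta_P=\iint\tau(r,w)\,\omega_P(r,w)\,dr\,dw,\qquad\theta_F=\int\tau(0,w)\,\omega_F(w)\,dw.$$
The weights are known, with $\omega_P$ bounded and $\omega_F$ Lipschitz. For a policy evaluation, $\omega_P$ is the change in treatment probability times the covariate density of the target population. The parameter $\theta_F$ is an average effect at the cutoff.

For $n\ge100$ define
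$$b=n^{-1/3}\log n,\qquad m=\Big\lceil\frac{nb^{3/2}}{\log n}\Big\rceil,\qquad\eta=\Big\lfloor\frac{\sqrt n}{\log n}\Big\rfloor^{-1},\qquad h=\eta\Big\lceil\frac{n^{-2/9}}{\eta}\Big\rceil.$$
Let $\mathcal C$ be the set of pairs $\tilde g\in\mathcal M$ that pass the following three checks.

**(C1)** The pair lies in the band of Section 3, computed with $\alpha/3$ in place of $\alpha$.

**(C2)** From the first half of the sample, compute a pilot estimate $\hat g:\mathcal X\to[0,1]$ of $E[Y\mid X=x]$. Column $i$ is the set $\{i\sqrt b\le r<(i+1)\sqrt b\}$. Cell $(i,j)$ is the part of column $i$ where $jb\le\hat g<(j+1)b$.

Retain the cells that contain at least $2m$ observations from the second half of the sample. In each, let $Z_{ij}$ and $Z'_{ij}$ be the means of $Y-jb$ over the first $m$ and the next $m$ of these observations. With $d$ the treatment status in column $i$, let $\operatorname{gap}_{ij}(\tilde g)$ be the distance from $jb$ to the interval between the infimum and supremum of $\tilde g_d$ on the cell. Summing over retained cells, require for every $i$ that
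$$\sum_j\operatorname{gap}_{ij}(\tilde g)^2\le\frac32\sum_jZ_{ij}Z'_{ij}+\frac{1+\log(3n/\alpha)}{m\sqrt b}.$$

**(C3)** For each $d$, divide the strip $\{0<(2d-1)r<h\}$ into open squares of side $\eta$. If each square contains an observation, let $S_d$ consist of the first observation from each square, and require
$$\Big|\sum_{i\in S_d}\omega_F(W_i)\big(Y_i-\tilde g_d(X_i)\big)\Big|\le\|\omega_F\|_\infty\sqrt{|S_d|\log(12/\alpha)/2}.$$

Let $CI_P$ and $CI_F$ be the smallest closed intervals containing the values of $\theta_P$ and $\theta_F$ over $\mathcal C$.

**Assumption 5** (Smooth Means and Reach).

(i) $X$ has a density between $1/A$ and $A$. Both $g_d$ are $C^2$, with $\partial_wg_d\ge1/A$.

(ii) There are a compact interval $I\subset(-1,1)$ and $r_1\in(0,1)$ such that, for $t\in I$, the contour through $(0,t)$ is the graph of a function $r\mapsto\gamma(t,r)\in(-1,1)$ over $|r|\le r_1$.

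(iii) The support of $\omega_P$ lies in the interior of the region $\mathcal R$ swept out by these graphs. The support of $\omega_F$ lies in the interior of $I$.

**Theorem 5.** *In the setting of this section, under Assumptions 1–3, $CI_P$ and $CI_F$ cover jointly with probability at least $1-\alpha$, for any pilot and any $n\ge100$. If Assumption 5 also holds and the pilot has uniform error $o_P(b)$, then*
$$|CI_P|=O_P(n^{-1/3}\log n),\qquad|CI_F|=O_P(n^{-7/18}\log n).$$

Such a pilot exists. Under Assumption 5(i), tensor-product spline least squares on each side, with mesh of order $(\log n/n)^{1/6}$, has uniform error $O_P((\log n/n)^{1/3})$ (Chen and Christensen, 2015).

**Theorem 6.** *Let $X$ be uniform on $[-1,1]^2$, let outcomes be binary, and let*
$$g_0=g_1=\tfrac12+\tfrac18(w-r^2).$$
*Let $\omega_P=1\{0\le r\le\frac14,\ |w|\le\frac14\}$. Let $\omega_F$ be Lipschitz, supported in $(-\frac12,\frac12)$, and equal to one on $[0,\frac18]$. Then Assumptions 1–3 and 5 hold. For some $c>0$ and all large $n$, honest intervals for $\theta_P$ and $\theta_F$ have expected lengths at least $cn^{-1/3}$ and $cn^{-7/18}$, respectively, under this distribution.*

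The exponent $7/18$ arises as follows. Ripples of size $n^{-1/3}$ in the spacing of the contours are statistically invisible in a strip of width $n^{-1/6}$. They leave an uncertainty of order $n^{-1/6}$ in the slope of the contours at the frontier. A window of width $h$ therefore has bias $hn^{-1/6}$ and standard error $(nh)^{-1/2}$, and these balance at $h=n^{-2/9}$.

Our results concern validity and rates. The constants are conservative, and we do not claim that the logarithms are sharp. We also do not provide an efficient algorithm for optimizing over $\mathcal C$.

## A Proofs

We use two elementary facts repeatedly.

**Lemma A1.** *Let $g$ be comonotonic, and let both $a\mapsto g_d(y+ae)$ be continuous and strictly increasing near zero. Then for every $z$, the differences $g_0(z)-g_0(y)$ and $g_1(z)-g_1(y)$ are both positive, both zero, or both negative.*

*Proof.* If $g_d(z)\ge g_d(y)$, then $g_d(z)>g_d(y-ae)$ for small $a>0$. Hence $g_{1-d}(z)\ge g_{1-d}(y-ae)$, and letting $a\downarrow0$ gives $g_{1-d}(z)\ge g_{1-d}(y)$. The same argument applies with the inequalities reversed. ∎

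**Lemma A2.** *Let $P$ be the law of the sample under $g\in\mathcal M$. Let $\bar P$ be a mixture of laws under pairs in $\mathcal M$ whose parameter differs from its value at $g$ by at least $s$. Then an honest interval has expected length at least $s(1-2\alpha-\mathrm{TV}(P,\bar P))$ under $P$.*

*Proof.* Under $\bar P$, with probability at least $1-\alpha$, the interval contains a point at distance at least $s$ from the value at $g$. Under $P$ this event has probability at least $1-\alpha-\mathrm{TV}(P,\bar P)$. Intersect it with the coverage event under $P$. ∎

### Proof of Theorem 1

Write $y_a=x^*+ae$ for $a$ near zero.

*Upper limits.* Fix $a$ and $\epsilon>0$. By taking a point close to $y_{a'}$ with $a'>a$, choose $p\in N_d$ with $g_d(p)>m_d(y_a)$. For small $\lambda>0$, the point $(1-\lambda)y_a+\lambda p$ lies in $N_d$, and $g_d$ there is below both $g_d(p)$ and $m_d(y_a)+\epsilon$. The same holds at $z'=(1-\lambda)z+\lambda p$ for every $z$ in a neighbourhood of $y_a$. Quasi-concavity gives $g_d(z)\le g_d(z')<m_d(y_a)+\epsilon$ on that neighbourhood.

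*Lower limits.* Fix $a<0$. Let $z\in N_{1-d}$ be close to $x^*$, and let $z'\in N_d$ be close to $y_a$. The preceding step gives $g_{1-d}(z')<g_{1-d}(z)$, so $g_d(z)\ge g_d(z')$. Letting $z'\to y_a$, $z\to x^*$ and then $a\uparrow0$ gives $\liminf g_d(z)\ge m_d(x^*)$ along $N_{1-d}$. Along $N_d$ this holds by hypothesis. A point of $\Pi$ is the midpoint of nearby points off $\Pi$, so quasi-concavity extends the bound to $\Pi$, including $x^*$ itself.

Thus $g_d$ is continuous at $x^*$, with value $m_d(x^*)$. The same reasoning gives $g_d(y_a)=m_d(y_a)$ for all small $a$. Lemma A1 now gives the last assertion. ∎

### Proof of Proposition 1

*Part a.* Fix $t\in(0,1)$ and an increasing homeomorphism $q$ of $[0,1]$ with $q(g_1(x))=t$. Let $\chi:\mathcal X\to[0,1]$ be continuous, equal to one where $z_1\ge0$ and to zero where $z_1\le-\epsilon$. Put
$$\tilde g_1=\chi g_1+(1-\chi)q^{-1}(g_0),\qquad\tilde g_0=q(\tilde g_1).$$
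This pair is continuous and comonotonic, and its effect at $x$ is $g_1(x)-t$. Its sample law is within $nP(|X_1|<\epsilon)$ of the true law in total variation. Letting $\epsilon\downarrow0$, the interval contains $g_1(x)-t$ with probability at least $1-\alpha$ under $g$. Integrate over $t$.

*Part b.* For $a_d\in[0,g_d(x)]$, use
$$\tilde g_d(z)=\min\{g_d(z),\ a_d+((2d-1)z_1)_+/\epsilon\}.$$
These functions are continuous and quasi-concave, and the observed mean changes only where $|z_1|<\epsilon$. The effect at $x$ is $a_1-a_0$, which ranges over $[-g_0(x),g_1(x)]$. Conclude as in part a. ∎

### Proof of Theorem 2

Call $(B,\ell,u)$ *valid* for a function $f$ if $\max_{i\in B}f(X_i)\ge\ell$ and $\min_{i\in B}f(X_i)\le u$. By Hoeffding's inequality and a union bound, with conditional probability at least $1-\alpha$ all triples of arm $d$ are valid for $g_d$, for both $d$. We work on this event.

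Suppose $f:\mathcal X\to[0,1]$ is quasi-concave and all triples in a collection are valid for $f$. The convex set $\{f>f(x)\}$ does not contain $x$, so it misses some open half-space $H$ with $x$ on its boundary. Every block in $H$ has $\ell\le f(x)$, and hence $L\le f$.

If $f(x)>u$, the convex hull in (3.1) therefore lies in $\{f>u\}$. It cannot contain a block with valid upper bound $u$, and so $f\le U$. In particular, $L_d\le g_d\le U_d$.

Now suppose $g_{1-d}(y)\ge t>U_{1-d}(z)$. Comonotonicity gives $g_d(y)\ge g_d(z)\ge L_d(z)$. Thus $g_{1-d}(y)\ge t$ implies $g_d(y)\ge\underline q_d(t)$. Similarly, $g_{1-d}(y)\le t$ implies $g_d(y)\le\overline q_d(t)$. The converted triples are therefore valid for $g_d$, and the preceding argument applies to the pooled collection. ∎

### Proof of Theorem 3

The relative deviation inequality (Vapnik, 1998) states that, for a class of sets with growth function $\mathsf S$,
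$$\Pr\Big(\sup_E\frac{P(E)-P_n(E)}{\sqrt{P(E)}}>\epsilon\Big)\le4\,\mathsf S(2n)\exp(-n\epsilon^2/4).$$
Together with Hoeffding's inequality, it gives an event of probability at least $1-2/n$ on which two things hold.

- Every ellipsoid $E\subset\mathcal X$ of volume at least $C\log n/n$ contains at least $n\operatorname{vol}(E)/(2A)$ observations.
- For every block of arm $d$, both $\ell_B$ and $u_B$ are within $C\sqrt{\log n/|B|}$ of the average of $g_d$ over $B$.

The rest of the proof is deterministic. By Lemma A1, $g(x)=g(x^*)$. Subtract a constant from each arm so that this common value is $(0,0)$. Let $\delta$ be the maximum on the right side of the theorem, and put
$$\Lambda=11A^2,\quad\lambda_1=\frac1{4A^2},\quad\lambda_2=\frac1{A(3A\Lambda^2+2)},\quad\kappa=\min\Big\{\frac{\lambda_1}{24},\frac{\lambda_2}2\Big\}.$$

**Step 1: accurate blocks.** For $y\in\{x,x^*\}$, shrink an ellipsoid attaining $V_y(2\delta)$ by a constant factor. This gives an ellipsoid $Q$ centred at zero, of radius at most $\rho/2$ and volume at least $c\log n/(n\delta^2)$, with $|g_d|\le2\delta$ on $y+Q$.

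For large $n$, each translate of $\kappa Q$ in $\mathcal X$ contains a block of at least $c'\log n/\delta^2$ observations, namely those of its more numerous arm. Take $\Delta=C_0\delta$ with $C_0\ge2$ large. If this block has arm $d$, then
$$\ell_B\ge\min_Bg_d-\Delta,\qquad u_B\le\max_Bg_d+\Delta.$$
We call such a block *accurate*. For $v\in Q$ and $0\le a\le\rho/2$, regularity gives
$$a/A-\Delta\le\pm g_d(y+v\pm ae)\le Aa+\Delta.\tag{A.1}$$
These statements remain true if $\Delta$ is increased.

We also note that if $Q'$ is a centred ellipsoid, every open half-space with $z$ on its boundary contains a translate of $Q'/3$ lying in $z+Q'$. Indeed, take $z+v'/2+Q'/3$, where $v'\in Q'$ is extreme in the inward normal direction.

**Step 2: the frontier.** Take $y=x^*$ and fix $d$. Let $v\in Q$ be the point for which $x^*+v$ lies deepest in side $d$. For $|a|,|a'|\le\rho/2$ set
$$z=x^*-\tfrac{\lambda_1}4v+ae,\qquad F=x^*+\tfrac34v+a'e+\tfrac18Q,\qquad E=(1-\lambda_1)z+\lambda_1F,$$
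and let $\bar a=(1-\lambda_1)a+\lambda_1a'$. Because $e$ is parallel to the frontier:

- $z+\lambda_1Q/8$ lies in $x^*+ae+Q$, on side $1-d$;
- $F+Q/8$ lies in $x^*+a'e+Q$, on side $d$;
- $E$ is a translate of $\lambda_1Q/8$ lying in $x^*+\bar ae+Q$, on side $d$.

Step 1 therefore bounds $L_{1-d}(z)$ from below, bounds $L_d$ from below on $F$, and provides an accurate block $B\subset E$ of arm $d$. Since $E\subset\operatorname{conv}(\{z\}\cup F)$, we have $U_d(z)\le u_B$ whenever $L_d>u_B$ on $F$. By (A.1), two choices of $(a,a')$ give the following bounds.

| $a$ | $a'$ | $L_{1-d}(z)\ge$ | $\inf_FL_d\ge$ | $U_d(z)\le u_B\le$ |
|---|---|---|---|---|
| $4A\Delta$ | $a/\lambda_1$ | $2\Delta$ | $14A^2\Delta$ | $10A^2\Delta$ |
| $-8A\Delta$ | $0$ | $-10A^2\Delta$ | $-2\Delta$ | $-4\Delta$ |

This holds for both $d$, and with $\Delta$ replaced by any $s\in[\Delta,\rho/(32A^3)]$. For such $s$ and both $d$, the definitions give
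$$\overline q_d(s)\le\Lambda s,\qquad\underline q_d(\Lambda s)\ge2s,\qquad\underline q_d(-s)\ge-\Lambda s.\tag{A.2}$$
The identity map also satisfies (A.2). In the pooled collection we may thus use these bounds for blocks of either arm.

**Step 3: the target.** Take $y=x$, with its own $Q$ and $e$. Every open half-space with $x$ on its boundary contains an accurate block inside $x+Q$. This block has $\ell_B\ge-2\Delta$, so $\underline g_d(x)\ge-2\Lambda\Delta$.

For the upper bound put $s=3A\Lambda\Delta$ and $F=x+(\Delta/\lambda_2)e+Q/2$. The ellipsoid
$$(1-\lambda_2)x+\lambda_2F=x+\Delta e+\lambda_2Q/2$$
contains an accurate block with $u_B\le3A\Delta$. Its pooled upper bound is at most $s$.

Every open half-space with a point of $F$ on its boundary contains an accurate block with $\ell_B\ge\Delta/(A\lambda_2)-2\Delta=\Lambda s$. Hence $\underline g_d\ge2s$ on $F$, and (3.1) gives $\overline g_d(x)\le s$.

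Finally, $\delta\le C(\log n/n)^{1/(k+2)}$ uniformly over matched pairs. All the smallness conditions above therefore hold for $n\ge n_0$. ∎

### Proof of Theorem 4

Let $y$ be regular and $a>0$ small. Put $y^-=y-ae$ and $K=\{g_1\ge g_1(y^-)\}$. By Lemma A1, also $K=\{g_0\ge g_0(y^-)\}$. This is a convex body with $y$ in its interior.

**Step 1: a small cap.** We claim that there is a closed half-space $H$, with $y$ on its boundary, such that
$$|g_d-g_d(y)|\le C_1a\ \text{ on }K\cap H,\qquad\operatorname{vol}(K\cap H)\le C_1V_y(C_1a).\tag{A.3}$$

Translate so that $y=0$. By John's theorem there is a centred ellipsoid $Q$ with $Q\subset K\cap(-K)\subset\sqrt k\,Q$. Temporarily use coordinates in which $Q$ is the unit ball. Taking polars, $\operatorname{conv}(K^\circ\cup-K^\circ)$ contains the ball of radius $k^{-1/2}$. Since $0\in K^\circ$, the body $K^\circ$ has width at least $k^{-1/2}$ in every direction.

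A convex body lies in the $k$-fold dilation of its John ellipsoid. Hence $K^\circ$ contains a ball with some centre $p$ and radius $1/C_k$, where $C_k=2k^{3/2}$. It follows that $p\cdot z+|z|/C_k\le1$ on $K$. Take $H=\{p\cdot z\ge0\}$, or any half-space through the origin if $p=0$. Then $K\cap H\subset C_kQ$.

Return to the original coordinates. Since $-2ae\notin K$, there is a unit vector $\nu$ with $\nu\cdot z\ge-2a$ on $K$. By symmetry, $|\nu\cdot z|\le2a$ on $Q$. For $z\in K\cap C_kQ$ let
$$z'=(1-\lambda)z-\lambda\rho\nu,\qquad\lambda=(2C_k+3)a/\rho.$$
Then $z'\in\mathcal X$ and $\nu\cdot z'\le-3a$, so $z'\notin K$. Also $|z-z'|\le Ca$. The Lipschitz condition gives $g_d(y^-)\le g_d(z)\le g_d(y^-)+Ca$. This bound holds on both $Q$ and $K\cap H$, which proves (A.3).

**Step 2: part a.** Set $\tilde g=g(y^-)$ on $K\cap H$, and $\tilde g=g$ elsewhere. The range of $\tilde g$ is contained in that of $g$, so $\tilde g$ is comonotonic. Each set $\{\tilde g_d>t\}$ equals either $\{g_d>t\}$ or $\{g_d>t\}\setminus H$. Thus $\tilde g\in\mathcal M$.

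Take $a=\epsilon\delta_n(y)/C_1$ with $\epsilon<1/2$. Regularity gives $g_d(y)\in[\rho/A,1-\rho/A]$. However treatment is assigned, the Kullback–Leibler divergence between the two sample laws is therefore at most
$$Cna^2V_y(C_1a)\le C\epsilon^2\,n\,\delta_n(y)^2\,V_y(\delta_n(y)/2)\le C'\epsilon^2.$$
Moreover $g_d(y)-\tilde g_d(y)\ge a/A$. Take $y=x$ and $\epsilon$ small, and apply Pinsker's inequality and Lemma A2. Under (4.2), the effect at $x$ changes by at least $a/A^2$, which gives the bound for $\tau(x)$.

**Step 3: part b.** It remains to prove the bound $c\,\delta_n(x^*)$. Construct $\tilde g$ with $y=x^*$, and let
$$S=\{z\in\mathcal X\setminus H:g_1(y^-)<g_1(z)\le g_1(y)\}.$$
The point $y+\rho e$ belongs to $K$, so by (A.3) it is not in $H$. The segment from $y^-$ to $y$ therefore lies in $H$. By monotonicity along the frontier, $S$ contains no frontier point.

Define $\check g=\tilde g$ off $S$, and
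$$\check g(z)=\begin{cases}\big(g_0(y^-),\,g_1(z)\big),&z\in S\cap\mathcal X_1,\\ \big(g_0(z),\,g_1(y)\big),&z\in S\cap\mathcal X_0.\end{cases}$$
Only counterfactual means have changed, so $\check g$ and $\tilde g$ generate the same data. Off $S$, the values of $\check g$ are componentwise at most $g(y^-)$ or at least $g(y)$. On $S$ they lie on a monotone L-shaped path between these two points. Hence $\check g$ is comonotonic.

Each upper contour set of $\check g_d$ is either an upper contour set of $\tilde g_d$ or has the form $(K_0\cap\mathcal X_0)\cup(K_1\cap\mathcal X_1)$. Here $K_0$ and $K_1$ are nested upper contour sets of $\tilde g_d$ that differ only within $S$, and so they agree on the frontier.

Such a union is convex. A segment between its two parts meets the frontier at a point of the larger set, which is then a point of both sets. Each half of the segment therefore lies in the corresponding $K_d$. Thus $\check g\in\mathcal M$.

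The point $x$ lies in $S$ or in $K\cap H$. In both cases $\check g_0(x)=g_0(y^-)\le g_0(x)-a/A$. The effect at $x$ changes by at least $a/A$ in the first case, and by at least $a/A^2$ under (4.2) in the second. Apply Lemma A2. ∎

### Proof of Corollary 1

*Part a.* An ellipsoid with semi-axis $c\Delta$ in the index direction and $\rho$ in the others shows that $V_y(\Delta)\gtrsim\Delta$. For small $\Delta$, any ellipsoid admissible for $V_y(\Delta)$ has a central chord of length at most $2A\Delta$ in direction $e$. Hence $V_y(\Delta)\lesssim\Delta$.

*Part b.* Comonotonicity makes the two gradients at $y$ parallel. Semi-axes $c\Delta$ along the gradient and $c\sqrt\Delta$ in the other directions give $V_y(\Delta)\gtrsim\Delta^{(k+1)/2}$.

Under the curvature condition, the Hessian of $g_1$ at $x$ is negative definite on the tangent space. Suppose $v$ is small and $|g_1(x\pm v)-g_1(x)|\le\Delta$. Adding and subtracting the two Taylor expansions gives $|v|\lesssim\sqrt\Delta$ and $|\nabla g_1(x)\cdot v|\lesssim\Delta$. By convexity these bounds hold on any admissible ellipsoid, so $V_x(\Delta)\lesssim\Delta^{(k+1)/2}$.

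Both parts now follow from the definition of $\delta_n$ and Theorem 3. ∎

### Proof of Theorem 5

**Step 1: coverage.** The true pair fails (C1) with probability at most $\alpha/3$, by Theorem 2. The same holds for (C3), by Hoeffding's inequality conditional on the covariates.

For (C2), condition on the first half of the sample and on the cell labels of the second half. The variables $Z_{ij},Z'_{ij}$ are then independent. They have mean $\mu_{ij}=E[Y-jb\mid X\in\text{cell }(i,j)]$ and are sub-Gaussian with variance proxy $\sigma^2=1/(4m)$. Replacing each factor in turn by a Gaussian variable with that mean and variance gives, for $|\lambda|\sigma^2<1$,
$$E\exp(\lambda Z_{ij}Z'_{ij})\le(1-\lambda^2\sigma^4)^{-1/2}\exp\Big(\frac{\lambda\mu_{ij}^2}{1-\lambda\sigma^2}\Big).$$
Take $\lambda=\pm2m\sqrt b$. Since $b\le1$, a column has at most $2/b$ cells. Markov's inequality then shows that each of the inequalities
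$$\frac23\sum_j\mu_{ij}^2-\frac{s+1/2}{2m\sqrt b}\ \le\ \sum_jZ_{ij}Z'_{ij}\ \le\ 2\sum_j\mu_{ij}^2+\frac{s+1/2}{2m\sqrt b}\tag{A.4}$$
fails with probability at most $\exp(-s)$. There are at most $n$ columns, and $\operatorname{gap}_{ij}(g)\le|\mu_{ij}|$. The left inequality with $s=\log(3n/\alpha)$ completes the proof of coverage.

**Step 2: a good event.** From here on, constants may depend on $g$ and the weights, but not on $n$ or $\tilde g\in\mathcal C$. Put $G_d(t)=g_d(0,t)$. By Lemma A1, $g_d(r,\gamma(t,r))=G_d(t)$ for both $d$. The function $\gamma$ is $C^2$, and $\partial_t\gamma$ is bounded above and away from zero.

The following hold with probability tending to one.

- The pilot error is at most $b/4$.
- Every cell with $[jb,(j+1)b]\subset G_d(I)$, in a column on side $d$ within $|r|<r_1$, is retained. Indeed, such a cell has area at least $cb^{3/2}$, and $m=o(nb^{3/2})$.
- Every square in (C3) is occupied, since $n\eta^2\ge\log^2n$.
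- By Theorem 3, all $\tilde g\in\mathcal C$ satisfy $|\tilde g_d-g_d|\le C(\log n/n)^{1/4}=o(\sqrt b)$ on $\mathcal R$.
- Since $|\mu_{ij}|\le2b$, the right inequality of (A.4) with $s=2\log n$ gives
$$\sum_j\operatorname{gap}_{ij}(\tilde g)^2\le Cb\quad\text{for all }i\text{ and all }\tilde g\in\mathcal C.\tag{A.5}$$

Choose compact intervals $I_1\subset\operatorname{int}I_2$ and $I_2\subset\operatorname{int}I$, and $r_2<r_1$, such that Assumption 5(iii) still holds with $I_1,r_2$ in place of $I,r_1$. Fix $\tilde g\in\mathcal C$. For $t\in I_2$ and $|r|<r_1$ define
$$\gamma_d(t,r)=\inf\{w:\tilde g_d(r,w)>G_d(t)\},\qquad f_d=\gamma_d-\gamma.$$
The set in braces is an interval containing the top point of $\mathcal R$ above $r$. Within $\mathcal R$, therefore, $\tilde g_d>G_d(t)$ above the graph of $\gamma_d(t,\cdot)$ and $\tilde g_d\le G_d(t)$ below it. The function $\gamma_d(t,\cdot)$ is convex, and $\sup|f_d|=o(\sqrt b)$.

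For each column $i$ inside $|r|<r_1$, let $\pi_{di}(t)$ be the infimum of $|f_d(t,\cdot)|$ over the column. We shall prove that, for all $\lambda>0$,
$$\operatorname{Leb}\{t:\pi_{di}(t)>\lambda\}\le Cb^2/\lambda^2.\tag{A.6}$$
This is trivial when $\lambda$ is at most a constant multiple of $b$, and when $\lambda\ge\sqrt b$.

**Step 3: columns on side $d$.** Let $b\le\lambda\le\sqrt b$, $t\in I_2$ and $j^\pm=\lfloor(G_d(t)\pm3\lambda)/b\rfloor$. By (A.5), at most $Cb/\lambda^2$ retained cells of the column have a gap above $\lambda$. Outside a set of $t$ of measure $Cb^2/\lambda^2$, both cells $j^\pm$ thus have gaps at most $\lambda$.

For such $t$, cell $j^+$ contains a point at which $\tilde g_d>G_d(t)$ and $g_d\le G_d(t)+5\lambda$. At its $r$-coordinate, $f_d\le5A\lambda$. Likewise, cell $j^-$ gives a point at which $f_d\ge-5A\lambda$. By continuity in $r$, $\pi_{di}(t)\le5A\lambda$. This proves (A.6) on $I_2$ for these columns.

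**Step 4: columns on side $1-d$.** For a fixed $C$ and any $r'$, the function $f_d(t,r)+C(r-r')^2$ is convex in $r$. Near $r'$, on the scale $\sqrt b$, the added term is $O(b)$. Comparing secant slopes gives two consequences, for $\lambda\ge b$.

(i) If $\pi_{di}(t)\le\lambda$ for the first and third columns from the frontier on side $d$, then $f_d(t,\cdot)\ge-C\lambda$ on the first column on side $1-d$.

(ii) If $\pi_{di'}(t)\le\lambda$ for $i'=i\pm1,i\pm3$, then $|f_d|+\sqrt b\,|\partial_rf_d|\le C\lambda$ on column $i$. Here $\partial_r$ is either one-sided derivative.

Fix a column $i$ on side $1-d$, a point $t\in I_1$ and $b\le\lambda\le\sqrt b$. Put $t^\pm=t\pm C_2\lambda$, with $C_2$ a large constant. Suppose that:

- the hypothesis of (i) holds for $(d,t)$, for $(1-d,t^-)$ and for $(1-d,t^+)$;
- $\pi_{1-d,i}(t^\pm)\le\lambda$.

By Step 3, this excludes a set of $t$ of measure at most $Cb^2/\lambda^2$.

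In the first column on side $1-d$ there is an $r$ with $|f_{1-d}(t^-,r)|\le2\lambda$, while $f_d(t,r)\ge-C\lambda$ by (i). For $C_2$ large this gives $\gamma_{1-d}(t^-,r)<\gamma_d(t,r)$. In the same way, the first column on side $d$ contains an $r$ with $\gamma_d(t,r)<\gamma_{1-d}(t^+,r)$.

By comonotonicity, any upper contour set of $\tilde g_0$ and any upper contour set of $\tilde g_1$ are nested. The two comparisons therefore hold weakly at every $r$:
$$\gamma_{1-d}(t^-,\cdot)\le\gamma_d(t,\cdot)\le\gamma_{1-d}(t^+,\cdot).$$
Column $i$ thus contains a point with $f_d\le C\lambda$ and a point with $f_d\ge-C\lambda$. Hence $\pi_{di}(t)\le C\lambda$, which proves (A.6) on $I_1$ for all columns.

Integrating (A.6) over $\lambda$ gives $\int_{I_1}\pi_{di}\le Cb$. By (ii),
$$\int_{I_1}\big(|f_d(t,r)|+\sqrt b\,|\partial_rf_d(t,r)|\big)\,dt\le Cb\qquad(|r|\le r_2).\tag{A.7}$$
Taking $\lambda=\sqrt b$ in (ii) also shows that $|\partial_r\gamma_d|\le C$ there.

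**Step 5: the two averages.** For either weight $\omega$, the layer-cake formula gives
$$\int(\tilde g_d-g_d)(r,w)\,\omega\,dw=-\int_{I_1}G_d'(t)\int_{\gamma(t,r)}^{\gamma_d(t,r)}\omega\,dw\,dt.\tag{A.8}$$
With (A.7), this shows that $|\theta_P(\tilde g)-\theta_P(g)|\le Cb$, which is the first bound.

For $\omega=\omega_F$, call the expression in (A.8) $M_d(r)$. The derivative in $r$ of its inner integral is
$$\omega_F(\gamma_d)\,\partial_rf_d+\big(\omega_F(\gamma_d)-\omega_F(\gamma)\big)\partial_r\gamma.$$
By (A.7), $|M_d(r)-M_d(0)|\le C\sqrt b\,|r|$.

Since $|S_d|=2h/\eta^2$, (C3) and Hoeffding's inequality for the true pair give, uniformly over $\mathcal C$,
$$\frac{\eta^2}h\sum_{i\in S_d}\omega_F(W_i)(\tilde g_d-g_d)(X_i)=O_P(\eta/\sqrt h).$$
The left side is a Riemann sum for the average of $M_d$ over the strip, and its error is $O(\eta)$. To see this, apply the layer-cake formula again. Each graph $\gamma(t,\cdot)$ or $\gamma_d(t,\cdot)$ has bounded slope and so meets $O(h/\eta)$ squares, and $\omega_F$ is Lipschitz. Therefore
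$$\sup_{\tilde g\in\mathcal C}|M_d(0)|=O_P\big(h\sqrt b+\eta/\sqrt h\big)=O_P(n^{-7/18}\log n).$$
Since $\theta_F(\tilde g)-\theta_F(g)=M_1(0)-M_0(0)$, the proof is complete. ∎

### Proof of Theorem 6

The assumptions hold with $\gamma(t,r)=t+r^2$, $I=[-\frac12,\frac12]$ and $r_1=\frac12$. In this proof only, put $b=n^{-1/3}$ and $h=n^{-2/9}$. Let $\xi=w-r^2$ and $J=\lfloor1/(8b)\rfloor$.

**Step 1: the alternatives.** Let $\phi\ne0$ be smooth and compactly supported in $(0,1)$, with $\int\phi=0$. Let $\chi$ be smooth, compactly supported in $(-1,1)$, and equal to one near zero. We use the following choices.

| Target | $r_0$ | $\Phi_1(s,p)$ | $\Phi_0(s,p)$ |
|---|---|---|---|
| $\theta_P$ | $0$ | $\phi(s)\chi(p)$ | $\phi'(s)\chi(p)$ |
| $\theta_F$ | $h$ | $(\phi(s)+p\phi'(s))\chi(p)$ | $(-\phi(s)+p\phi'(s))\chi(p)$ |

Let $\zeta_0,\dots,\zeta_{J-1}$ be independent uniform signs, and let $\epsilon>0$ be a small constant. On the layer $\{jb\le\xi\le(j+1)b\}$ use the coordinates $s=\xi/b-j$ and $p=(r-r_0)/\sqrt b$. Put
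$$T_d(s,p)=s+\epsilon\zeta_j\Phi_d(s,p).$$
Each $T_d(\cdot,p)$ is an increasing diffeomorphism of $[0,1]$. For $\sigma\in[0,1]$, define a curve $s=S(\sigma,p)$ by
$$T_1(S,p)=T_1(\sigma,0)\ \text{ for }p\ge0,\qquad T_0(S,p)=T_0(\sigma,0)\ \text{ for }p\le0.$$
These curves are ordered by $\sigma$ and fill the layer. On curve $\sigma$ set
$$\tilde g_d=\tfrac12+\tfrac b8\big(j+T_d(\sigma,0)\big),$$
and set $\tilde g=g$ outside the layers. Both means are continuous increasing functions of the same label, so $\tilde g$ is comonotonic.

In the original coordinates, curve $\sigma$ is $w=r^2+b(j+S(\sigma,p))$. For $p\ne0$ its second derivative in $r$ is $2+\partial_p^2S\ge2-C\epsilon>0$. At $p=0$ the one-sided values of $\partial_pS$ are
$$-\frac{\epsilon\zeta_j\,\partial_p\Phi_d(\sigma,0)}{1+\epsilon\zeta_j\,\partial_s\Phi_d(\sigma,0)},$$
with $d=1$ on the right and $d=0$ on the left. For $\theta_P$ both are zero. For $\theta_F$, write $a=\epsilon\zeta_j\phi'(\sigma)$. The right slope minus the left slope is
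$$-\frac a{1+a}+\frac a{1-a}=\frac{2a^2}{1-a^2}\ge0.$$
Every curve is therefore convex, and $\tilde g\in\mathcal M$ for every choice of signs.

**Step 2: separation.** The true effect is zero. For $0\le r\le\frac14$ all layers lie where $\omega_P=1$, and at $r=0$ they lie where $\omega_F=1$. We have
$$\int\tilde\tau(r,w)\,dw=\frac{b^2}8\sum_j\Psi_j(p),\qquad\Psi_j(p)=\int_0^1\big(T_1(\sigma,0)-T_0(\sigma,0)\big)\,\partial_\sigma S(\sigma,p)\,d\sigma.$$

For $\theta_P$ and $p\ge1$, we have $S=T_1(\sigma,0)$. Hence
$$\Psi_j(p)=\int\epsilon\zeta_j(\phi-\phi')(1+\epsilon\zeta_j\phi')=-\epsilon^2\int(\phi')^2.$$
The strip $0\le p\le1$ contributes $O(b^{3/2})$ to $\theta_P$. Thus $|\theta_P(\tilde g)|\ge c\epsilon^2b$ for large $n$, whatever the signs.

For $\theta_F$, integration by parts gives $\Psi_j(p)=-2\int aS\,d\sigma$. Here $\Psi_j(0)=2\epsilon\zeta_j\int\phi=0$, and the left derivative at zero is
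$$2\int\frac{a^2}{1-a}\,d\sigma\ge\epsilon^2\int(\phi')^2.$$
The frontier is at $p=-h/\sqrt b$, which tends to zero. For large $n$ and all signs, therefore,
$$|\theta_F(\tilde g)|\ge c\epsilon^2h\sqrt b=c\epsilon^2n^{-7/18}.$$

**Step 3: indistinguishability.** Let $v_{j,\zeta_j}$ be the change in the observed mean on layer $j$. It is $O(\epsilon b)$, and its support has area $O(b^{3/2})$. It equals $\epsilon b\zeta_j\Phi_1/8$ for $r\ge r_0$ and $\epsilon b\zeta_j\Phi_0/8$ for $r<0$, so it is odd in $\zeta_j$ on those regions.

For $0\le r<r_0$ we have $|S(\sigma,p)-\sigma|\le C\epsilon|p|$, so
$$v_{j,\zeta_j}=\epsilon b\zeta_j\Phi_1(s,0)/8+O(\epsilon h\sqrt b).$$
The average $\bar v_j=(v_{j,+}+v_{j,-})/2$ is thus $O(\epsilon h\sqrt b)$, and it vanishes outside $0\le r<r_0$.

Use the inner product $\langle v,v'\rangle=E[v(X)v'(X)/(g_1(X)(1-g_1(X)))]$. Let $\bar P$ be the mixture of sample laws over the signs, and let $\zeta'$ be an independent copy of $\zeta$. The layers have disjoint interiors, so
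$$1+\chi^2(\bar P,P)=E\Big(1+\sum_j\langle v_{j,\zeta_j},v_{j,\zeta_j'}\rangle\Big)^n\le E\exp\Big(n\sum_j\langle v_{j,\zeta_j},v_{j,\zeta'_j}\rangle\Big).$$
The summands are independent. They are bounded by $C\epsilon^2b^{7/2}$ in absolute value, and their means $\|\bar v_j\|^2$ sum to at most $C\epsilon^2h^3b$. By Hoeffding's lemma,
$$1+\chi^2(\bar P,P)\le\exp\big(C\epsilon^2nh^3b+C\epsilon^4n^2b^6\big)=\exp(C\epsilon^2+C\epsilon^4).$$
For small fixed $\epsilon$ this makes $\mathrm{TV}(P,\bar P)\le(1-2\alpha)/2$. Lemma A2 and Step 2 give both lower bounds. ∎
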